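# Sparse Recovery in the ℓ₁ Norm by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract—** We revisit the recovery of a $k$-sparse vector $x\in\mathbb R^n$ from a noisy sketch $Ax+\mu$, where $A$ is the adjacency matrix of a good unbalanced expander of left degree $d$. Berinde, Indyk and Ružić [BIR08] proved that a suitable number of rounds of median voting and thresholding gives $\ell_1$ error $O(\|\mu\|_1/d)$ in time $O(nd\log(d\|x\|_1/\|\mu\|_1))$.

We give a short, self-contained proof of this theorem. Its core is one double count: we put a number on each edge of the graph and add these numbers from the left and from the right. The count replaces both the quantile estimates of the original proof and the later inductive argument of Foucart and Rauhut. It also needs less expansion. Any $(3k,d,\epsilon)$-expander with a fixed $\epsilon<1/6$ suffices, where Foucart and Rauhut require $\epsilon<1/12$.

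## I. INTRODUCTION

A linear sketch of a signal $x\in\mathbb R^n$ is a vector $Ax\in\mathbb R^m$, with $m$ much smaller than $n$. Such sketches are basic to data stream algorithms and compressed sensing. When $A$ is the adjacency matrix of an expander, the sketch is short and cheap to update, and a sparse signal can still be recovered from it in the presence of noise.

The Sparse Matching Pursuit (SMP) algorithm of [BIR08] performs this recovery by voting. Each coordinate takes the median of the residual measurements in which it participates. The medians are used to correct the current approximation, which is then made sparse again. Nearly all of the analysis goes into one *median estimate*: on any small set of coordinates containing the support of a vector, the medians are close to that vector in the $\ell_1$ norm.

In this paper we prove the median estimate with three inequalities, directly from the definitions of a median and of an expander. The main theorem of [BIR08] follows with the same matrices, error guarantee and running time. Figure 1 compares the proofs.

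| Paper | Thresholdings per round | Set size $s$ | Expansion parameter $\epsilon$ | Ingredients of the median estimate |
|---|---|---|---|---|
| [BIR08] | two | $O(k)$ | small constant | collision bound, composition of quantiles, separate cases on and off the support, three telescoping arguments |
| [FR13] | one | $3k$ | $<1/12$ | unique-neighbor bound, quantile inequalities, induction on the support with a changing noise vector |
| This paper | one | $3k$ | $<1/6$ | one double count |
| This paper | two | $4k$ | $<1/10$ | the same count |

*Fig. 1. Analyses of median-based recovery from an $(s,d,\epsilon)$-expander.*

### A. Techniques and Related Work

The closest earlier work, and the simplest earlier proof known to us, is that of Foucart and Rauhut [FR13, Section 13.4]. They dropped one of the two thresholding steps of SMP and reduced convergence to a median estimate on a set of size $3k$. We use their iteration and their reduction. They prove the estimate by induction on the set. Each step finds a vertex with many unique neighbors, bounds its error by a quantile of the noise, removes it, and moves its contribution into the noise. The resulting coefficient is $4\epsilon/(1-4\epsilon)$; see also [BBC14, equation (10)], which extends the argument to structured sparsity.

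Our proof treats all coordinates at once and gives the coefficient $2\epsilon/(1-2\epsilon)$. It uses the weighted form of expansion, inequality (5) below, whose one-line proof is the standard integration over level sets. That inequality is equivalent to the collision bound of Berinde, Gilbert, Indyk, Karloff and Strauss [BGI+08, Lemma 9]. In their paper and in [BIR08], the weight of a coordinate is its magnitude.

Our contribution is to take as the weight *the magnitude of the coordinate plus the error of its median*, and to choose edge labels to match. One use of expansion then pays both for interference between coordinates and for measurements that mislead several coordinates at once. The total error appears on both sides of the resulting inequality, with coefficients $1/2$ and $\epsilon$, and we subtract.

Other decoders for expander sketches include Expander Matching Pursuit [IR08], which preceded SMP and avoids the logarithmic factor in the running time, and Sequential SMP [BI09], which changes one coordinate at a time. We do not use their analyses.

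## II. PRELIMINARIES AND FORMAL STATEMENT OF THE RESULT

Let $G$ be a bipartite graph with left vertices $1,\dots,n$ and right vertices $1,\dots,m$, in which each left vertex has exactly $d$ neighbors. We write $\Gamma(S)$ for the set of neighbors of $S$, and $\Gamma(i)$ for $\Gamma(\{i\})$.

**Definition 1.** $G$ is an *$(s,d,\epsilon)$-expander* if $|\Gamma(S)|\ge(1-\epsilon)d|S|$ for each set $S$ of at most $s$ left vertices.

The sketching matrix has $A_{ji}=1$ if $j\in\Gamma(i)$, and $A_{ji}=0$ otherwise. Thus $\|Ay\|_1\le d\|y\|_1$ for all $y$. Zero rows of $A$ are never read, so we take $m\le nd$.

A vector is *$k$-sparse* if at most $k$ of its entries are non-zero. We write $y_S$ for the restriction of $y$ to $S$. The vector $H_l[y]$ keeps $l$ entries of $y$ of largest magnitude, with ties broken arbitrarily, and is zero elsewhere. It is a closest $l$-sparse vector to $y$ in the $\ell_1$ norm.

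A *median* of $d$ numbers is any value such that at least $d/2$ of the numbers are at least that value, and at least $d/2$ are at most that value. For $c\in\mathbb R^m$, define $M(c)\in\mathbb R^n$ by
$$M(c)_i=\operatorname{median}\,(c_j: j\in\Gamma(i)).$$

Running times count arithmetic operations and comparisons. The only outside result we use is linear-time selection: the $r$-th largest of $N$ numbers can be found in time $O(N)$ [BFP+73].

### A. Formal statement of the result

Let $b=Ax+\mu$ be the noisy sketch, and put $\eta=\|\mu\|_1/d$.

**Theorem 1.** *Fix $0<\epsilon<1/6$, and let $G$ be a $(3k,d,\epsilon)$-expander. For every $k$-sparse $x$ and every $\mu$, the algorithm of Figure 2 takes time $O(nd)$ per round and produces $k$-sparse vectors $x^t$ with*
$$\|x-x^t\|_1\le\rho^t\|x\|_1+\frac{4\eta}{1-6\epsilon},\qquad\text{where }\rho=\frac{4\epsilon}{1-2\epsilon}<1.\tag{1}$$
*In particular, with $T=\lceil\log_{1/\rho}(\|x\|_1/\eta)\rceil$ rounds it returns $x^*$ satisfying $\|x-x^*\|_1=O(\|\mu\|_1/d)$, in time $O(nd\log(d\|x\|_1/\|\mu\|_1))$.*

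For $\epsilon=1/10$, the right side of (1) is $2^{-t}\|x\|_1+10\eta$. Logarithms in the theorem are read as at least $1$. If $\mu=0$, the time bound is infinite and (1) gives geometric convergence to $x$. As in [BIR08], the number of rounds is a parameter of the algorithm. Any larger $T$ gives the same error guarantee, and Section V gives a stopping rule that does not use $\|x\|_1$.

The extension to arbitrary signals is the usual one, also used in [BIR08]. Let $x^{(k)}=H_k[x]$. Then $b$ is a sketch of $x^{(k)}$ with noise $\mu+A(x-x^{(k)})$, whose norm is at most $d(\eta+\|x-x^{(k)}\|_1)$. Applying (1) to $x^{(k)}$ and using the triangle inequality gives the following.

**Corollary 2.** *For $G$ as in Theorem 1, and for all $x\in\mathbb R^n$ and $\mu\in\mathbb R^m$,*
$$\|x-x^t\|_1\le\rho^t\|x\|_1+O\big(\|\mu\|_1/d+\|x-x^{(k)}\|_1\big).$$

## III. THE ALGORITHM

> 1. Set $x^0=0$.
> 2. For $t=1,\dots,T$, set $x^t=H_k\big[x^{t-1}+M(b-Ax^{t-1})\big]$.
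> 3. Return $x^*=x^T$.

*Fig. 2. Sparse Matching Pursuit with one thresholding per round, as in [FR13].*

A round consists of one multiplication by $A$, $n$ medians of $d$ numbers each, and one selection among $n$ numbers. It therefore takes time $O(nd)$.

### A. Main Lemmas

The first lemma is the median estimate. We prove it in Section IV.

**Lemma 3.** *Let $G$ be an $(s,d,\epsilon)$-expander, let $|S|\le s$, and let $u\in\mathbb R^n$ vanish outside $S$. For any $\mu\in\mathbb R^m$, the vector $c=Au+\mu$ satisfies*
$$\big(\tfrac12-\epsilon\big)\,\|(M(c)-u)_S\|_1\le\epsilon\|u\|_1+\|\mu\|_1/d.$$

The second is a standard property of thresholding.

**Lemma 4.** *Let $y$ be $l$-sparse, let $z$ be any vector, and let $S$ contain the supports of $y$ and $H_l[z]$. Then $\|H_l[z]-y\|_1\le2\|(z-y)_S\|_1$.*

*Proof:* Since $y$ is $l$-sparse, $\|z-H_l[z]\|_1\le\|z-y\|_1$. The terms outside $S$ are the same on both sides, so $\|(z-H_l[z])_S\|_1\le\|(z-y)_S\|_1$. Now apply the triangle inequality on $S$. ∎

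*Proof of Theorem 1:* Put $u=x-x^{t-1}$ and $c=b-Ax^{t-1}=Au+\mu$. Let $S$ be the union of the supports of $x$, $x^{t-1}$ and $x^t$, so $|S|\le3k$. The vector $z=x^{t-1}+M(c)$ satisfies $H_k[z]=x^t$ and $z-x=M(c)-u$. By Lemmas 4 and 3,
$$\|x^t-x\|_1\le2\|(M(c)-u)_S\|_1\le\rho\,\|x^{t-1}-x\|_1+\frac{4\eta}{1-2\epsilon}.\tag{2}$$
Iterating (2) gives (1), because $(1-2\epsilon)(1-\rho)=1-6\epsilon$. The stated $T$ makes $\rho^T\|x\|_1\le\eta$, and the total time is $O(ndT)$. ∎

## IV. PROOF OF LEMMA 3

For $i\in S$, define the *error* and the *weight* of $i$ by
$$e_i=|M(c)_i-u_i|,\qquad w_i=e_i+|u_i|.$$
Write $i\sim j$ when $i\in S$ and $j\in\Gamma(i)$, and give each such edge the label
$$a_{ij}=\min\{e_i,\ |c_j-u_i|\}.$$

**Counting from the left.** Fix $i\in S$. At least $d/2$ of its neighbors $j$ satisfy $|c_j-u_i|\ge e_i$: take those with $c_j\ge M(c)_i$ if $M(c)_i\ge u_i$, and those with $c_j\le M(c)_i$ otherwise. Hence
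$$\sum_{j:\,i\sim j}a_{ij}\ \ge\ \frac d2\,e_i.\tag{3}$$

**Counting from the right.** Fix $j\in\Gamma(S)$, and let $h\in S$ be a neighbor of $j$ of largest weight. Since $c_j-u_h=\mu_j+\sum_{i\sim j,\ i\ne h}u_i$, we have
$$\sum_{i:\,i\sim j}a_{ij}\ \le\ |c_j-u_h|+\sum_{i\sim j,\ i\ne h}e_i\ \le\ |\mu_j|+\sum_{i:\,i\sim j}w_i-\max_{i:\,i\sim j}w_i.\tag{4}$$

**Expansion.** For $\tau\ge0$, let $S_\tau=\{i\in S:w_i>\tau\}$. The maximum in (4) exceeds $\tau$ exactly when $j\in\Gamma(S_\tau)$. Therefore
$$\sum_{j\in\Gamma(S)}\max_{i:\,i\sim j}w_i=\int_0^\infty|\Gamma(S_\tau)|\,\mathrm d\tau\ \ge\ (1-\epsilon)d\int_0^\infty|S_\tau|\,\mathrm d\tau=(1-\epsilon)d\sum_{i\in S}w_i.\tag{5}$$

Add (3) over $i\in S$ and (4) over $j\in\Gamma(S)$. The two left sides have the same total. Each $i\in S$ has $d$ neighbors, so (5) gives
$$\frac d2\sum_{i\in S}e_i\ \le\ \|\mu\|_1+d\sum_{i\in S}w_i-(1-\epsilon)d\sum_{i\in S}w_i\ =\ \|\mu\|_1+\epsilon d\sum_{i\in S}e_i+\epsilon d\,\|u\|_1 .$$
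Subtract $\epsilon d\sum_{i\in S}e_i$ and divide by $d$. ∎

## V. DISCUSSION

The proof of Theorem 1 is complete. We record two further consequences of the same lemmas.

**The original iteration.** The algorithm in [BIR08] thresholds twice. With $u$ and $c$ as in the proof of Theorem 1, it sets $v=H_{2k}[M(c)]$ and $x^t=H_k[x^{t-1}+v]$. Suppose $G$ is a $(4k,d,\epsilon)$-expander with a fixed $\epsilon<1/10$. Both $u$ and $v$ are $2k$-sparse; let $S$ be the union of their supports. Apply Lemma 4 first on all coordinates and then on $S$, and finish with Lemma 3:
$$\|x^t-x\|_1\le2\|v-u\|_1\le4\|(M(c)-u)_S\|_1\le\frac{8\epsilon}{1-2\epsilon}\,\|x^{t-1}-x\|_1+\frac{8\eta}{1-2\epsilon}.$$
The coefficient $8\epsilon/(1-2\epsilon)$ is less than $1$. Thus unmodified SMP also reaches error $O(\eta)$ in time $O(nd\log(\|x\|_1/\eta))$.

**A stopping rule.** Take $\epsilon=1/10$ in Theorem 1, and suppose we know a number $\nu>0$ with $\eta\le\nu$. Stop at the first $t$ for which $\|b-Ax^t\|_1\le12d\nu$. By (1), this condition holds once $2^{-t}\|x\|_1\le\nu$.

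On stopping, $u=x-x^t$ satisfies $\|Au\|_1\le13d\nu$. Apply Lemma 3 to $u$ with the noise vector $-Au$, so that $c=0$ and $M(c)=0$. This gives $(\frac12-2\epsilon)\|u\|_1\le13\nu$, and hence $\|x-x^t\|_1\le44\nu$.
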